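# The Optimal Number of Stages for Sequential PCA without a Threshold Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Rayapolu and Chattopadhyay (2026) showed that three sampling stages give second-order efficiency for principal component analysis (PCA) under a cost-compression risk. Their result requires the explained-variance level $\eta$ to stay away from the population explained-variance curve. They asked whether an optimal number of stages can be identified. We determine this number, up to an additive constant, when the threshold gap is not assumed.

Our results are uniform over i.i.d. sub-Gaussian data of any dimension with total variance of order one, spectral gaps near the cutoff, and a nondegeneracy condition that Gaussian data satisfy automatically. The benchmark is the best fixed sample size, no smaller than the pilot, for the true law. Let $A$ be the compression weight, $c$ the cost per observation, $m$ their pilot size, and $\Lambda=\log_2\{A/(cm^2)\}$. For $\eta>1/2$ and $c\downarrow0$, the optimal number of stages is
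$$\sqrt{\Lambda}-\tfrac32\log_2\Lambda+O(1).$$
With this many stages, a randomized data-driven rule has regret at most $O(c)$. With $j$ fewer, every rule has worst-case risk ratio at least a constant multiple of $2^j$, already for three-dimensional Gaussian data. For a fixed number $K$ of stages, the minimax risk ratio has exact order $2^{\Lambda/(2K-1)}/\Lambda$, so every three-stage rule loses a polynomial factor. For $\eta<1/2$, a bounded number of stages is enough.

## 1. Introduction

A common way to apply PCA is to keep the fewest components that explain a fraction $\eta$ of the variance. When observations are expensive, the sample size must be chosen as well. The cost-compression loss of Chattopadhyay and Banerjee (2022) weighs the discarded variance against a cost $c$ per observation. Sarkar, Rayapolu and Chattopadhyay (2026), henceforth SRC, combine the two decisions in a three-stage procedure and obtain a risk within $O(c)$ of a population oracle.

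Their theory assumes a *threshold gap*: no population explained-variance proportion is close to $\eta$. Their simulations deteriorate when it fails. The reason is that the residual variance jumps when one of these proportions crosses $\eta$. Two nearly indistinguishable populations can then call for very different sample sizes. SRC close by asking whether further stages can help and whether an optimal number of stages can be characterized. We answer both questions for rules that must work without the gap.

The closest earlier work is in multistage sampling. Hall (1981) showed that three stages can imitate fully sequential estimation of a mean, and Lorden (1983) proved the efficiency of three-stage tests. Bartroff (2006) optimized the stages by which a Brownian motion with known positive drift reaches a boundary. A boundary crossing also underlies our problem, but its drift is unknown and may be arbitrarily close to zero.

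A second related subject is batched decision making. In bandit problems with horizon $T$, order $\log\log T$ batches are necessary and sufficient for minimax regret, up to logarithmic factors in the regret (Perchet et al., 2016; Gao et al., 2019). From this literature we take the idea of testing each batch against an alternative that the earlier batches cannot detect. We also use random shifts of a grid on the logarithmic scale, a device from linear search and online bidding (Beck and Newman, 1970; Chrobak et al., 2008). To our knowledge, the stage count found here does not appear in either literature.

Without the gap, the population oracle cannot be matched uniformly even with hindsight (Proposition 1). We therefore compare with the best fixed sample size under the same risk. The two benchmarks agree to within $O(c)$ when the gap holds and the pilot does not exceed the oracle sample size.

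Our results use the conditions of Section 2.1, which retain spectral gaps near the cutoff. Theorem 1 is a lower bound for every $K$-stage rule when $\eta>1/2$. Theorem 2 gives a rule with regret at most $O(c)$ uniformly across the discontinuity. Their stage counts agree up to an additive constant. Theorem 3 gives, again for $\eta>1/2$, the exact order of the inefficiency for each fixed $K$.

The square root has a simple informal explanation. Near the threshold, each inspection at a new scale has about an even chance of selecting the larger dimension, and sampling can then stop. The batch after the $j$th inspection is bought with probability about $2^{-j}$, so it may enlarge the sample by a factor of about $2^j$. Thus $K$ stages cover a range of about $2^{K^2/2}$. Each step gains a further factor $\Lambda$ from the safety margin that a fixed sample needs, and a factor $\sqrt\Lambda$ from randomizing the inspection times. These account for the term $\frac32\log_2\Lambda$.

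Section 2 sets up the problem and the benchmark. Section 3 describes the procedure, Section 4 states the main results, and Section 5 discusses their limits. Appendix A proves the main results, using lemmas proved in Appendix B.

### 1.1. Notation and definitions

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{L^r}$ and $\|\cdot\|_{\psi_2}$ for the Euclidean, Frobenius, moment and sub-Gaussian norms (Vershynin, 2018). The standard normal distribution function and density are $\Phi$ and $\phi$.

Positive constants $C,C_1,\dots$ depend only on the parameters $(\eta,\delta,\kappa,\sigma_0)$ introduced below, and may change between occurrences. The relation $a\asymp b$ means $C^{-1}b\le a\le Cb$. All results hold once $A/c$ exceeds a threshold depending on the same parameters. All $o(1)$ terms are uniform over the laws considered.

## 2. Statistical Framework and Oracle Benchmark

### 2.1. Statistical setup and PCA targets

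Let $X_1,X_2,\dots$ be i.i.d. mean-zero vectors in $\mathbb R^p$ with law $P$ and covariance $\Sigma$. Both $p$ and $P$ may depend on $c$. Unlike SRC, we do not let them change during sampling.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and let $\Pi_k$ project onto the first $k$ eigenvectors. For $\eta\in(0,1)$ put
$$\xi_k=\sum_{j>k}\lambda_j,\qquad \gamma_k=1-\frac{\xi_k}{\operatorname{tr}\Sigma},\qquad k_0=\min\{k\ge1:\gamma_k\ge\eta\}.$$
The same quantities for $S_n=n^{-1}\sum_{i\le n}X_iX_i^\top$ are $V_n(k)$, $\hat\gamma_{k,n}$ and $\hat k_n$, with $0/0=0$. The threshold gap is $g=\min_{k\ge0}|\gamma_k-\eta|$. Assumption (AN4) of SRC bounds $g$ away from zero. We allow every $g\ge0$.

Fix $\sigma_0\ge2$ and $0<\kappa\le\min(\eta,1-\eta)/4$. Call $k$ *critical* if $|\gamma_k-\eta|\le\kappa$. Let $\mathcal K$ consist of $k_0$ together with $k$ and $k+1$ for each critical $k$. For $\epsilon\in[0,\kappa]$, which may depend on $c$, let $\mathcal P_\epsilon$ be the class of laws satisfying the following conditions.

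- **(G1)** $X_1=\Sigma^{1/2}Y$ with $Y$ isotropic and $\|Y\|_{\psi_2}\le\sigma_0$, and $\kappa\le\operatorname{tr}\Sigma\le\kappa^{-1}$.
- **(G2)** $\lambda_k-\lambda_{k+1}\ge\kappa$ for every $k\in\mathcal K$.
- **(G3)** For critical $k$, the variable $\|\Pi_kX_1\|^2-\eta\|X_1\|^2$ has standard deviation at least $\kappa$.
- **(G4)** For critical $k$, $\xi_{k+1}\ge\epsilon$.

Condition (G2) is the spectral separation (BN2) of SRC, imposed at each dimension that the data might select. With (G1), it gives $k\le\kappa^{-2}$ on $\mathcal K$. For Gaussian data, (G3) follows from (G2), because the variance in question is at least $2(1-\eta)^2\lambda_k^2+2\eta^2\lambda_{k+1}^2\ge\kappa^2$. Condition (G4) is void when $\epsilon=0$. A fixed $\epsilon>0$ plays the role of the lower bound on residual variance in their (AN2).

### 2.2. Cost-compression loss and risk

Following SRC, the loss, the risk of a random sample size $N$, and the pilot size are
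$$L_n=\frac{A\,V_n(\hat k_n)}{n}+cn,\qquad R_N=\mathbb E L_N,\qquad m=\lceil\nu^{1/\delta}\rceil,$$
where $\nu=\sqrt{A/c}$ and $\delta>1$.

A *$K$-stage rule* consists of finite sample sizes $m=N_1\le N_2\le\dots\le N_K=N$. Each $N_{j+1}$ is a function of the first $N_j$ observations and an independent random seed. Empty batches are allowed, so a rule may stop early. Allowing any first batch of size at least $m$ would change the stage counts below by at most one.

Our results are expressed through
$$\underline n=\max\{m,\nu\sqrt\epsilon\},\qquad \Lambda=2\log_2(\nu/\underline n),\qquad K_\Lambda=\sqrt\Lambda-\tfrac32\log_2\Lambda. \tag{2.1}$$
Thus $\Lambda\ge3$ and
$$\Lambda=\min\{(1-1/\delta)\log_2(A/c),\ \log_2(1/\epsilon)\}+o(1).$$

### 2.3. Oracle characterization

The population oracle of SRC and the fixed-sample oracle have risks
$$R^\star=\min_{n\ge1}\Big\{\frac{A\xi_{k_0}}n+cn\Big\},\qquad R^\circ=\min_{n\ge m}\mathbb EL_n.$$
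Both use knowledge of $P$. A lower limit on $n$ is needed in $R^\circ$ because $V_1(\hat k_1)=0$.

**Proposition 1.**

1. *If $P\in\mathcal P_0$, $g\ge m^{-1/3}$ and $\nu\sqrt{\xi_{k_0}}\ge m$, then $|R^\circ-R^\star|\le Cc$.*
2. *If $2\eta-1\ge4\kappa$, there is a Gaussian law in $\mathcal P_\kappa$, depending on $c$, for which $\mathbb E\min_{n\ge m}L_n\ge(1+C^{-1})R^\star$.*

By the second part, no rule is uniformly first-order efficient relative to $R^\star$, however many stages it uses. We therefore call $R_N-R^\circ$ the *regret* and $R_N/R^\circ$ the *risk ratio*. The regret may be negative.

## 3. Multistage PCA Procedure

The building block is the three-stage rule of SRC with the dimension frozen at $k$ and intermediate fraction $1/2$:
$$T^{(k)}=\max\Big\{m,\Big\lceil\tfrac12\nu\sqrt{V_m(k)}\Big\rceil\Big\},\qquad N^{(k)}=\max\Big\{T^{(k)},\Big\lceil\nu\sqrt{V_{T^{(k)}}(k)}\Big\rceil\Big\}.$$
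Both sizes are truncated at $n_{\max}=\lceil\nu^2\rceil$.

When the pilot cannot decide between dimensions $k$ and $k+1$, we inspect the data at several sizes between $N^{(k+1)}$ and $N^{(k)}$. Fix a constant $B\ge2$, and put $\beta=2^{-B}$ and $u(t)=\max\{1,\log_2(\nu/t)\}$. Let $U$ be uniform on $[0,1]$ and independent of the data. The *ladder* $t_1(x),t_2(x),\dots$ starting at $x$ is defined by
$$s_1=x,\qquad s_{j+1}=j\,2^{j+4}\max\{1,u(s_j)/B\}\,s_j,\qquad t_j(x)=2^{-(j-1)U}s_j. \tag{3.1}$$

**Algorithm 1 (Multistage PCA procedure).**

1. *Pilot sample.* Observe $X_1,\dots,X_m$. Choose $k\in\{\hat k_m-1,\hat k_m\}$ to minimize $|\hat\gamma_{k,m}-\eta|$.
2. *Clear gap.* If $|\hat\gamma_{k,m}-\eta|>m^{-1/4}$, take $N=N^{(\hat k_m)}$ and finish.
3. *Inspection times.* Otherwise put $\hat x=\max\{\underline n,\nu\sqrt{V_m(k+1)}\}$ and
$$\mathcal I=\{N^{(k+1)}\}\cup\{\lceil t_j(\hat x)\rceil:j\ge2,\ t_j(\hat x)\le\nu\}\cup\{\lceil i\beta\nu\rceil:1\le i\le\beta^{-1}\kappa^{-1/2}\}.$$
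4. *Final sample.* Stop at the first $n\in\mathcal I$ with $n\ge N^{(k+1)}$ and $\hat k_n>k$, and at $N^{(k)}$ at the latest.

**Implementation remarks.** Apart from $N^{(k+1)}$, the set $\mathcal I$ is known after the pilot. Each $N^{(j)}$ is known at time $T^{(j)}\le N^{(j)}$. Batches therefore need to end only at $m$, $T^{(k)}$, $T^{(k+1)}$, $N^{(k)}$ and the points of $\mathcal I$. The rule uses the constants defining $\mathcal P_\epsilon$ but no other knowledge of $P$.

## 4. Asymptotic Efficiency and the Number of Stages

### 4.1. A lower bound for all multistage rules

The first result covers adaptive batch sizes and randomization. Both $K$ and $\Gamma$ may depend on $c$.

**Theorem 1.** *Suppose $2\eta-1\ge4\kappa$, and let $\Gamma\ge1$. If a $K$-stage rule satisfies $R_N\le\Gamma R^\circ$ for every three-dimensional Gaussian law in $\mathcal P_\epsilon$, then*
$$\Gamma\ge\frac{2^{(\Lambda-K^2)/(2K-1)}}{CK\Lambda}\qquad\text{and}\qquad\Gamma\ge C^{-1}2^{K_\Lambda-K}.$$

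### 4.2. Second-order efficiency

Theorem 1 concerns the weak requirement of a bounded risk ratio. A constant number of further stages already gives bounded regret, in units of $c$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $B=B(\eta,\delta,\kappa,\sigma_0)$ for which Algorithm 1 never uses more than $K_\Lambda+C$ stages and satisfies*
$$\sup_{P\in\mathcal P_\epsilon}(R_N-R^\circ)\le Cc.$$
*If $P\in\mathcal P_\epsilon$ has $g\ge2m^{-1/4}$, then with probability tending to one the algorithm coincides with the three-stage rule of SRC with intermediate fraction $1/2$.*

**Corollary 1.** *Fix $\Gamma>1$ and a sufficiently large constant $C_0$.*

1. *If $2\eta-1\ge4\kappa$, the least number of stages that achieves $R_N\le\Gamma R^\circ$ throughout $\mathcal P_\epsilon$ is $K_\Lambda+O(1)$. The same holds for the requirement $R_N\le R^\circ+C_0c$.*
2. *If $1-2\eta\ge4\kappa$, a bounded number of stages achieves $R_N\le R^\circ+C_0c$ throughout $\mathcal P_0$.*

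In the first case, the leading term is $\sqrt{(1-1/\delta)\log_2(A/c)}$ when $\epsilon=0$. For fixed $\epsilon>0$, finitely many stages suffice as $c\downarrow0$, but their number must grow like $\sqrt{\log_2(1/\epsilon)}$ as $\epsilon\downarrow0$.

### 4.3. Comparison with three-stage sampling

The lower bound is also sharp when the number of stages is held fixed.

**Theorem 3.** *Suppose $2\eta-1\ge4\kappa$ and fix $K\ge1$. As $c\downarrow0$, with constants also depending on $K$,*
$$\inf_{K\text{-stage }N}\ \sup_{P\in\mathcal P_0}\frac{R_N}{R^\circ}\asymp\frac{(A/c)^{(1-1/\delta)/(2K-1)}}{\log(A/c)}.$$

In particular, the best three-stage rule has worst-case ratio of order $(A/c)^{(1-1/\delta)/5}/\log(A/c)$. For $\eta>1/2$, no change to the second and third stages can make the procedure of SRC uniformly efficient on $\mathcal P_0$.

## 5. Concluding Remarks and Future Directions

Under (G1)–(G4), the threshold gap can be removed while keeping regret at most $O(c)$ relative to the best fixed sample size. For $\eta>1/2$, the price is $K_\Lambda+O(1)$ stages. This is an asymptotic statement. The expression $K_\Lambda$ becomes positive only near $\Lambda=100$, so the additive constant, which we have not optimized, dominates at realistic costs.

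Three questions remain open. We have no lower bound at $\eta=1/2$. If eigenvalues are tied at the cutoff, an inspection no longer has an even chance of selecting the larger dimension, and the leading constant may change. Finally, we have not treated covariances that drift during sampling.

## Appendix A. Proofs of Main Results

We measure losses in units of $c$, writing $\ell_n=L_n/c$ and $\ell^\circ=R^\circ/c$. For $k\in\mathcal K$ put
$$\ell_n(k)=n+\frac{\nu^2V_n(k)}n,\qquad n_k=\nu\sqrt{\xi_k},\qquad\bar n_k=\max(m,n_k),\qquad f_k(t)=t+\frac{n_k^2}t.$$
Since $\mathbb E\ell_{\lceil\nu\rceil}\le C\nu$, the minimum $\ell^\circ$ is attained at some $n^\circ\le C\nu$.

An event is *negligible* if its probability is $O(\nu^{-r})$ for every $r$, uniformly in $P$. All losses with $n\le n_{\max}$ are dominated by a variable of $L^2$ norm $O(\nu^4)$. Negligible events therefore contribute $o(1)$ to their expectations. Let $\mathcal E$ be the event on which the pathwise conclusions of Lemmas 1–3 hold. Its complement is negligible.

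Call $P$ *separated* if $g\ge m^{-1/3}$, and *borderline* otherwise. In the borderline case there is a unique $k$ with $|\gamma_k-\eta|<m^{-1/3}$, because (G1) and (G2) give $|\gamma_{k\pm1}-\gamma_k|\ge\kappa^2$. Let $\sigma$ be the standard deviation in (G3), and define
$$\mu=\frac{(\gamma_k-\eta)\operatorname{tr}\Sigma}{\sigma},\quad q(t)=\Phi(\mu\sqrt t),\quad x=\bar n_{k+1},\quad y=n_k,\quad f=f_{k+1},\quad d=f_k-f_{k+1}.$$
Since $\xi_k-\xi_{k+1}\ge\kappa$ and $m=o(\nu)$,
$$y\asymp y-x\asymp\nu,\quad d(t)\asymp\frac{\nu^2}t,\quad f_k(t)-2y=\frac{(t-y)^2}t,\quad f(t)-f(x)\ge\frac{(t-x)^2}t\ \ (t\ge x). \tag{A.1}$$

Put $\Delta=m^{-1/6}$. Uniformly in $z\in\mathbb R$,
$$\Phi(z\pm\Delta)=\{1+o(1)\}\Phi(z)+O(\nu^{-5}). \tag{A.2}$$
Indeed, $(\log\Phi)'=O(\log\nu)$ on $[-2\log\nu,\infty)$, while both probabilities are $O(\nu^{-5})$ for $z<-\log\nu$.

### A.1. Proof of Proposition 1

In the first part, Lemma 3 gives $\mathbb E\ell_n=\mathbb E\ell_n(k_0)+o(1)$ for $m\le n\le n_{\max}$. Lemma 2 then gives $\ell^\circ=2n_{k_0}+O(1)=R^\star/c+O(1)$.

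For the second part, take the Gaussian law with
$$\Sigma=\operatorname{diag}(\eta-\nu^{-1},\ 1-\eta-\kappa+\nu^{-1},\ \kappa).$$
It belongs to $\mathcal P_\kappa$ and is borderline, with $k=1$, $k_0=2$, $y\ge2x$ and $|\mu|\le C/\nu$. Also $R^\star/c=2x+O(1)$.

On $\mathcal E$ we have $\ell_n\ge\{1-o(1)\}f(n)\ge\{2-o(1)\}x$ for $m\le n\le n_{\max}$. For larger $n$, $\ell_n\ge3x$. The Brownian motion of Lemma 3 exceeds $\sqrt x$ throughout $[x/2,2x]$ with an absolute positive probability. When it does, $\hat k_n=1$ on that interval, so $\ell_n\ge\{2-o(1)\}y$ there. Outside the interval, $f\ge5x/2$. Thus $\min_n\ell_n\ge\{5/2-o(1)\}x$ with probability bounded away from zero, and the claim follows. ∎

### A.2. Proof of Theorem 1

Both inequalities are trivial for $K>\sqrt\Lambda$, so assume $K\le\sqrt\Lambda$. The second inequality then follows from the first, since
$$\frac{\Lambda-K^2}{2K-1}\ge\sqrt\Lambda-K\qquad\text{and}\qquad K\Lambda\le\Lambda^{3/2}.$$

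**Step 1: a Gaussian family.** Put $a=2^{-\Lambda}=\underline n^2/\nu^2\in[\epsilon,\kappa]$. Let $P_0$ be centered Gaussian with covariance $\operatorname{diag}(\eta,1-\eta-a,a)$, and let
$$Z_n=\sum_{i\le n}\big(X_{i1}^2-\eta\|X_i\|^2\big).$$
This walk is centered under $P_0$. For $0\le\theta\le m^{-1/2}$, define
$$\frac{dP_\theta}{dP_0}=\exp\{-\theta Z_1-\psi(\theta)\},$$
where $\psi$ is the normalizing constant. Since $\psi''\asymp1$ on this range, we have $\psi(\theta)\le C\theta^2$ and $\mathbb E_\theta Z_1\le-\theta/C$.

The law $P_\theta$ is Gaussian with diagonal covariance $\Sigma_\theta$. Tilting multiplies each variance by $1+O(\theta)$ and does not decrease the third. Hence only $k=1$ is critical, and $P_\theta\in\mathcal P_\epsilon$. Moreover,
$$\lambda_1(\Sigma_\theta)-\eta\operatorname{tr}\Sigma_\theta=\mathbb E_\theta Z_1\le-\theta/C.$$
Bernstein's inequality for the entries of $S_n$ now gives $\mathbb P_\theta(\hat k_n=1)\le Ce^{-n\theta^2/C}$.

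Let $s\ge\underline n$, $\theta=s^{-1/2}$ and $n=\lceil C_1\Lambda s\rceil$. For $C_1$ large, this probability is at most $Ca^2$. Since
$$V_n(\hat k_n)\le(S_n)_{33}+\mathbf 1\{\hat k_n=1\}\operatorname{tr}S_n,$$
Cauchy–Schwarz gives $\mathbb E_\theta V_n(\hat k_n)\le Ca$. Thus $\ell^\circ\le n+C\underline n^2/n\le C\Lambda s$, and the hypothesis implies
$$\mathbb E_\theta\ell_N\le C\Gamma\Lambda s\qquad(\theta=s^{-1/2},\ s\ge\underline n). \tag{A.3}$$

**Step 2: conditioning each batch.** Let $\mathbb Q$ be the law obtained by running the rule while drawing each batch from $P_0$, conditioned on a nonnegative increment of $Z$. Let $\mathcal G_j$ be generated by the seed and the first $j$ batches. By Lemma 6, each conditioning event has probability at least $C^{-1}$, and $d\mathbb Q/d\mathbb P_0\le C2^j$ on $\mathcal G_j$.

Put $\tau_j=N_j+Z_{N_j}^2$. On $\{\tau_j\le s\}$, with $\theta=s^{-1/2}$, the likelihood ratio $\exp\{-\theta Z_{N_j}-N_j\psi(\theta)\}$ is at least $C^{-1}$. For every $\mathcal G_j$-measurable $H$ with $0\le H\le\ell_N$, (A.3) therefore gives
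$$\mathbb E_{\mathbb Q}[H;\tau_j\le s]\le C2^j\,\mathbb E_\theta H\le C2^j\Gamma\Lambda s\qquad(s\ge\underline n). \tag{A.4}$$

**Step 3: growth per stage.** Conditioning multiplies the second moment of an increment by at most $C$. Hence
$$\mathbb E_{\mathbb Q}\tau_1\le Cm,\qquad\mathbb E_{\mathbb Q}[\tau_{j+1}\mid\mathcal G_j]\le2\tau_j+CN_{j+1}.$$
Taking $H=N_{j+1}$ in (A.4) yields
$$\mathbb E_{\mathbb Q}[\tau_{j+1};\tau_j\le s]\le C2^j\Gamma\Lambda s.$$

Define $b_1=C_2\underline n$ and $b_{j+1}=C_2K2^j\Gamma\Lambda b_j$. For $C_2$ large, Markov's inequality gives
$$\mathbb Q(\tau_1>b_1)\le\frac14,\qquad\mathbb Q(\tau_j\le b_j,\ \tau_{j+1}>b_{j+1})\le\frac1{4K}.$$
Consequently $\mathbb Q(\tau_K\le b_K)\ge1/2$.

**Step 4: the final loss.** Under $\mathbb Q$ we have $Z_N\ge0$. Thus $\lambda_1(S_N)\ge(S_N)_{11}\ge\eta\operatorname{tr}S_N$, which means $\hat k_N=1$. By Bernstein's inequality again,
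$$\mathbb Q\{V_N(1)<(1-\eta)/2\}\le C2^K\sum_{n\ge m}e^{-n/C}\le1/4.$$
Hence, with $\mathbb Q$-probability at least $1/4$, both $\tau_K\le b_K$ and $\ell_N\ge\nu^2/(Cb_K)$.

Apply (A.4) with $j=K$, $H=\ell_N$ and $s=b_K$. This gives $\nu^2\le C2^K\Gamma\Lambda b_K^2$. Substituting
$$b_K=C_2\underline n\,(C_2K\Gamma\Lambda)^{K-1}2^{K(K-1)/2},$$
we obtain $2^\Lambda\le(CK\Gamma\Lambda)^{2K-1}2^{K^2}$. This is the first inequality. ∎

### A.3. Proof of Theorem 2

**Step 1: counting stages.** Consider the ladder starting at $\hat x\ge\underline n$, and let $J$ be the number of indices with $s_j\le\nu$. Since $t_j\ge s_{j-1}$, the rule uses at most $J+C$ stages. In this step constants may depend on $B$, and we may assume $J\ge2$.

For $j<J$ we have $u(s_j)\ge\sum_{i=j}^{J-1}i\ge J(J-j)/2$. Using $(J-1)!\ge(J/e)^{J-1}$,
$$2^{\Lambda/2}\ge\frac{s_J}{s_1}\ge\prod_{j=1}^{J-1}\frac{j2^jJ(J-j)}{2B}\ge\Big(\frac{2^{J/2}J^3}{2e^2B}\Big)^{J-1}.$$
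Thus $\Lambda\ge J^2+6J\log_2J-CJ$, and so $J+3\log_2J\le\sqrt\Lambda+C$. If $J\ge\sqrt\Lambda/2$, this gives $J\le K_\Lambda+C$. Otherwise the same conclusion follows from $\sqrt\Lambda/2\le K_\Lambda+C$.

**Step 2: separated laws.** On $\mathcal E$, $\hat k_n=k_0$ for all $m\le n\le n_{\max}$. Every branch of the algorithm then returns $N^{(k_0)}$. This is immediate unless the ladder is entered with $k=k_0-1$. In that case $k$ is critical, so $N^{(k+1)}<N^{(k)}$ by Lemma 2, and sampling stops at $N^{(k+1)}$.

Lemma 2 now gives
$$\mathbb E\ell_N\le f_{k_0}(\bar n_{k_0})+C\le\ell^\circ+C.$$
If $g\ge2m^{-1/4}$, the clear-gap branch is taken on $\mathcal E$. This proves the last assertion of the theorem.

**Step 3: preliminary bounds for borderline laws.** On $\mathcal E$, the pilot selects the borderline index $k$ and enters the ladder. By Lemma 2, $N^{(k+1)}=\{1+o(1)\}x$ and $N^{(k)}=\{1+o(1)\}y$, and $N$ lies between them. Furthermore,
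$$\ell_N\le\ell_{N^{(k)}}(k)=\{2+o(1)\}y\quad\text{on }\mathcal E. \tag{A.5}$$
For $N=N^{(k)}$, this follows from $\hat k_N\ge k$. For smaller $N$ we have $\hat k_N=k+1$, so $\ell_N\le\{1+o(1)\}f(y)$. Here $f(y)=2y-d(y)$ with $d(y)\asymp\nu$.

For fixed $m\le n\le n_{\max}$, we have $\ell_n(k)-\ell_n(k+1)=\{1+o(1)\}d(n)$ on $\mathcal E$. Lemma 3 and (A.2) therefore give
$$\mathbb E\ell_n\ge\mathbb E\ell_n(k+1)+\{1-o(1)\}q(n)d(n)-1, \tag{A.6}$$
$$\mathbb E\ell_n\ge\mathbb E\ell_n(k)-\{1+o(1)\}\{1-q(n)\}d(n)-1. \tag{A.7}$$
Finally, differentiation and the bound $z\phi(z)\le1/4$ show that
$$t\mapsto\frac{1-\alpha\Phi(-|\mu|\sqrt t)}t\quad\text{is decreasing for }1\le\alpha\le3/2. \tag{A.8}$$

**Step 4: nonnegative drift.** Suppose $\mu\ge0$, and put $\varpi=1-q(x)\le1/2$. On $\mathcal E\cap\{W_x+\mu x<-\Delta\sqrt x\}$, the rule stops at $N^{(k+1)}$ with loss $\{1+o(1)\}f(x)$. Using (A.5) elsewhere, together with (A.2) and Lemma 2, we get
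$$\mathbb E\ell_N\le(1-\varpi)2y+\varpi f(x)+o(\varpi\nu)+C. \tag{A.9}$$

For the oracle, $\mathbb P(\hat k_n=k)\ge1/3$ implies $\mathbb E\ell_n\ge\nu^2/(Cn)$. Hence $n^\circ\asymp\ell^\circ\asymp\nu$. By (A.7) and Lemma 2, $\ell^\circ\ge F(n^\circ)-C$, where
$$F(t)=f(t)+\{1-\alpha\Phi(-\mu\sqrt t)\}d(t),\qquad1\le\alpha=1+o(1).$$
If $n^\circ<x$, then $x=n_{k+1}$, and $F$ decreases on $(0,x]$ by (A.8). We may therefore replace $n^\circ$ by $t=\max(n^\circ,x)\asymp\nu$. Since $\Phi(-\mu\sqrt t)\le\varpi$,
$$\ell^\circ\ge(1-\varpi)f_k(t)+\varpi f(t)-o(\varpi\nu)-C.$$
Subtract (A.9), and use (A.1) and $1-\varpi\ge\varpi$:
$$\ell^\circ-\mathbb E\ell_N\ge\varpi\,\frac{(t-y)^2+(t-x)^2}t-o(\varpi\nu)-C\ge-C.$$

**Step 5: negative drift.** Suppose $\mu<0$, and define
$$D=\min_{t\ge x}\{f(t)-f(x)+q(t)d(t)\}. \tag{A.10}$$
Then (A.6) and Lemma 2 give
$$\ell^\circ\ge f(x)+\{1-o(1)\}D-C. \tag{A.11}$$
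For $n^\circ\ge x$, this uses $\mathbb E\ell_{n^\circ}(k+1)\ge f(n^\circ)-C$. For $n^\circ<x$, it uses $\mathbb E\ell_{n^\circ}(k+1)\ge f(x)-C$ and the fact that $qd$ decreases.

It remains to show that the rule spends only a fixed fraction, less than one, of $D$. From here on, constants do not depend on $B$. Take $B$ large enough that $3\beta\nu\le y-x$.

Write $t_j=t_j(x)$. Let $x=v_1<\dots<v_I=y$ be the grid formed by $x$, $y$, the ladder points $t_j\le\beta\nu$, and the multiples of $\beta\nu$ in $[x+\beta\nu,y-\beta\nu]$. Pair these points with $N^{(k+1)}$, $N^{(k)}$, $\lceil t_j(\hat x)\rceil$ for $j\ge2$, and the rounded multiples, respectively.

Condition (G4) gives $x\ge\underline n$, so $\hat x/x=1+O(m^{-2/5})$ on $\mathcal E$. The map $\log s_j\mapsto\log s_{j+1}$ in (3.1) is 1-Lipschitz. Thus, on $\mathcal E$, every grid point is within relative distance $m^{-3/8}$ of its partner. Every partner belongs to $\mathcal I\cup\{N^{(k)}\}$ and lies in $[N^{(k+1)},N^{(k)}]$.

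Define
$$E_i=\{W_{v_l}+\mu v_l\ge-\Delta\sqrt{v_l}\text{ for all }l\le i\},$$
$$H=\sum_{i<I}\mathbf 1_{E_i}\{f(v_{i+1})-f(v_i)\}+\mathbf 1_{E_I}d(y).$$
Suppose $\mathcal E$ holds and $i$ is the first index for which $E_i$ fails. By Lemma 3, the rule stops no later than the partner of $v_i$, with $\hat k_N=k+1$. Its loss is at most $\{1+o(1)\}f(v_i)$, and equals $\ell_{N^{(k+1)}}(k+1)$ when $i=1$. If no such $i$ exists, use (A.5). In all cases,
$$\ell_N\le\ell_{N^{(k+1)}}(k+1)+\{1+o(1)\}H+o(x)\mathbf 1_{E_1}.$$
Lemma 4 gives $xq(x)\le CD$. Taking expectations, and using Lemma 2 and (A.2),
$$\mathbb E\ell_N\le f(x)+\{1+o(1)\}\mathbb EH+o(D)+C. \tag{A.12}$$

*Terms of $H$ with $v_i>\beta\nu$.* These steps have length at most $2\beta\nu$, and $0\le f'\le1$ on them. By (A.2) we may bound $\mathbb P(E_i)$ by $\{1+o(1)\}q(v_i)+O(\nu^{-5})$. Let $v$ be the first grid point above $\beta\nu$. Telescoping the differences $q(v_i)-q(v_{i+1})$ bounds the contribution of these terms, including the last term of $H$, by
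$$\{1+o(1)\}\Big\{\int_x^yf'(t)q(t)\,dt+q(y)d(y)+2\beta\nu q(v)\Big\}+o(1).$$
Since $v\,u(v)\ge B\beta\nu/2$, Lemma 4 bounds the expression in large braces by $(1-C_3^{-1})D+CD/B$.

*Terms with $v_j=t_j\le\beta\nu$.* Here $u(t_j)\ge\max\{B,u(s_j)\}$, so
$$f(v_{j+1})-f(v_j)\le v_{j+1}\le2t_{j+1}\le CB^{-1}j2^jt_ju(t_j).$$
By Lemma 4, the term $j=1$ contributes at most $CD/B+o(1)$.

For $j\ge2$, Lemma 5 gives $\mathbb P(E_j\mid U)\le C2^{-j}e^{-\mu^2t_j/4}$. It applies because $t_{i+1}/t_i\ge2^{i+3}$ and $j=O(\sqrt{\log\nu})$. The variable $t_j$ has density $1/\{(j-1)t\log2\}$ on $[2^{1-j}s_j,s_j]$. These intervals are disjoint and lie in $[16x,\infty)$. Averaging over $U$ and summing over $j\ge2$ therefore gives at most
$$\frac CB\int_{[16x,\,\beta\nu]}u(t)e^{-\mu^2t/4}\,dt\le\frac{CD}B,$$
again by Lemma 4.

Altogether,
$$\mathbb EH\le\{1-C_3^{-1}+C_4/B+o(1)\}D+o(1).$$
Choose $B\ge2C_3C_4$. Comparing (A.11) with (A.12) gives $\mathbb E\ell_N\le\ell^\circ+C$. ∎

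### A.4. Proof of Corollary 1

Since $R^\circ\ge cm$, regret at most $C_0c$ implies a risk ratio at most $1+C_0/m$. The first part thus follows from Theorems 1 and 2.

For the second part, every critical $k$ satisfies $\gamma_{k+1}\le2\gamma_k\le2\eta+2\kappa\le1-2\kappa$. Hence $\xi_{k+1}\ge2\kappa^2$, and $\mathcal P_0=\mathcal P_{2\kappa^2}$. Apply Theorem 2 with $\epsilon=2\kappa^2$, for which $\Lambda$ is bounded. ∎

### A.5. Proof of Theorem 3

Here $\epsilon=0$ and $2^\Lambda\sim(A/c)^{1-1/\delta}$. Put $h=2^{\Lambda/(2K-1)}$. Theorem 1 gives a lower bound of order $h/\Lambda$.

For the upper bound, let $w_j=\lceil mh^{j-1}\rceil$, so that $w_K\asymp\nu/\sqrt h$. Stop at the first $w_j$ with $\nu^2V_{w_j}(\hat k_{w_j})\le hw_j^2$, and at $w_K$ at the latest. Put $k'=k_0$ for separated laws and $k'=k+1$ for borderline laws.

Work on $\mathcal E$. If $N=w_{j+1}$ and $\hat k_{w_j}=k'$, then $hw_j^2\le2n_{k'}^2$, so $N\le C\sqrt h\,n_{k'}$. At every stop we also have $\nu^2V_N(\hat k_N)\le ChN^2$. The compression term is therefore at most $ChN$, and at most $C\sqrt h\,n_{k'}$ if $\hat k_N=k'$. It follows that
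$$\ell_N\le C\sqrt h\,\bar n_{k'}+Ch\sum_{j\le K}w_j\mathbf 1\{\hat k_{w_j}\ne k'\}.$$
Lemmas 2 and 3 give $\bar n_{k'}\le C\ell^\circ$, and $\sqrt h\le Ch/\Lambda$. It remains to bound the expectation of the sum by $C\ell^\circ/\Lambda$.

- For separated laws, the sum vanishes on $\mathcal E$.
- If $\mu\ge0$, it is at most $Kw_K\le C\nu/\Lambda$, and $\ell^\circ\asymp\nu$ by Step 4 of Section A.3.
- If $\mu<0$, then $u(w_j)\ge\Lambda/C$. Lemma 4 and (A.11) give $w_jq(w_j)\le C(x+D)/\Lambda\le C\ell^\circ/\Lambda$. Lemma 3 and (A.2) complete the bound. ∎

## Appendix B. Proofs of Supporting Lemmas

**Lemma 1.** *For $P\in\mathcal P_0$ and $k\in\mathcal K$, write*
$$nV_n(k)=n\xi_k+M_n-Q_n,\qquad M_n=\sum_{i\le n}\{\|(I-\Pi_k)X_i\|^2-\xi_k\}.$$
*Then $Q_n\ge0$ and, for each $r\ge2$,*
$$\|M_n\|_{L^r}\le C_r\xi_k\sqrt n,\qquad\|Q_n\|_{L^r}\le C_r\xi_k.$$
*Outside a negligible event, for all $k\in\mathcal K$ and $m\le n\le n_{\max}$,*
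$$|V_n(k)-\xi_k|\le\xi_km^{-2/5},\quad Q_n\le n^{1/4},\quad\|S_n-\Sigma\|_F+|\operatorname{tr}(S_n-\Sigma)|\le m^{-2/5}.$$

*Proof.* For any spectral projection $\Pi$ of $\Sigma$, (G1) and the triangle inequality bound the $L^r$ norm of $\|\Pi X_1\|^2$ by $C_r\operatorname{tr}(\Pi\Sigma)$. By the Marcinkiewicz–Zygmund inequality, a sum of $n$ centered i.i.d. Hilbert-space variables has $L^r$ norm at most $C_r\sqrt n$ times that of one term. This gives the bound for $M_n$, and an $L^r$ bound $C_rn^{-1/2}$ for the covariance and trace errors. For $O_n=\Pi_kS_n(I-\Pi_k)$, it bounds the $L^{2r}$ norm of $\|O_n\|_F$ by $C_r\sqrt{\xi_k/n}$.

Next,
$$Q_n/n=\max_\Pi\operatorname{tr}\{(\Pi-\Pi_k)S_n\}\ge0,$$
where the maximum is over rank-$k$ orthogonal projections. We apply the projection comparison in Appendix B of SRC to the block-diagonal matrix $\tilde S=S_n-O_n-O_n^\top$.

If $\|S_n-\Sigma\|_F\le\kappa/4$, the spectra of its two blocks are separated by at least $\kappa/2$. Hence
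$$\operatorname{tr}\{(\Pi_k-\Pi)\tilde S\}\ge\tfrac\kappa2\{k-\operatorname{tr}(\Pi\Pi_k)\}=\tfrac\kappa4\|\Pi-\Pi_k\|_F^2.$$
It follows that
$$Q_n/n\le\sup_{v\ge0}\{\sqrt2\|O_n\|_Fv-\kappa v^2/4\}=2\|O_n\|_F^2/\kappa.$$
The complementary event has probability $O(n^{-2r})$, and there $Q_n\le n\xi_k+M_n$. Cauchy–Schwarz completes the moment bound. The pathwise statements follow from Markov's inequality and a union bound. ∎

**Lemma 2.** *Let $P\in\mathcal P_0$ and $k\in\mathcal K$. Outside a negligible event, $N^{(k)}/\bar n_k=1+O(m^{-2/5})$. Moreover, $\mathbb E\ell_{N^{(k)}}(k)\le f_k(\bar n_k)+C$, and for every $n\ge m$,*
$$f_k(n)\ge\mathbb E\ell_n(k)\ge f_k(n)-Cn_k^2/n^2\ge f_k(\bar n_k)-C'.$$

*Proof.* The case $\xi_k=0$ is immediate. Otherwise write $T=T^{(k)}$, $N=N^{(k)}$ and $\bar n=\bar n_k$. On the event of Lemma 1, $\bar n/3\le T\le N\le2\bar n$ and $N=\max\{m,\lceil\nu\sqrt{V_T(k)}\rceil\}$. This gives the first assertion. On the same event $|N-\bar n|\le\Theta$, where
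$$\Theta=1+n_k\max_{\bar n/3\le n\le2\bar n}|V_n(k)/\xi_k-1|.$$
Doob's inequality for $M_n$ and the bound $\max Q_n^2\le\sum Q_n^2$ give $\mathbb E\Theta^2\le C\bar n$.

Either $N=\bar n=m$ or $|N-n_k|\le\Theta$. In both cases $f_k(N)-f_k(\bar n)\le\Theta^2/N$. Since $Q_N\ge0$, on this event
$$\ell_N(k)\le f_k(\bar n)+\frac{C\Theta^2}{\bar n}+\frac{\nu^2M_N}{\bar n^2}+\frac{C\nu^2\Theta}{\bar n^3}\max_{n\le2\bar n}|M_n|.$$
The second and fourth terms have bounded expectation, because $\nu^2\xi_k\le\bar n^2$. The third has mean zero, because $N$ is a bounded stopping time. The negligible event changes these expectations by $o(1)$.

For fixed $n$, $\mathbb E\ell_n(k)=f_k(n)-\nu^2\mathbb EQ_n/n^2$, which gives the first two inequalities of the display. The last is clear for $n\ge n_k/4$. For $m\le n<n_k/4$, use $(n_k^2/n)(1-C/m)\ge2n_k=f_k(\bar n)$. ∎

**Lemma 3.** *Let $P\in\mathcal P_0$. Outside a negligible event, $|\hat\gamma_{j,n}-\gamma_j|\le Cm^{-2/5}$ for $j\le k_0+1$ and $m\le n\le n_{\max}$. Consequently $\hat k_n=k_0$ for separated laws, and $\hat k_n\in\{k,k+1\}$ for borderline laws.*

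*In the borderline case, the data can be coupled with a standard Brownian motion $W$, jointly independent of $U$, with the following property. Outside a negligible event, whenever $m\le n\le n_{\max}$ and $|n/t-1|\le m^{-3/8}$,*
$$W_t+\mu t<-\Delta\sqrt t\ \Rightarrow\ \hat k_n=k+1,\qquad W_t+\mu t\ge\Delta\sqrt t\ \Rightarrow\ \hat k_n=k.$$

*Proof.* The first part follows from Lemma 1, Weyl's inequality and $k_0\le\kappa^{-2}$. In the borderline case, $\hat k_n=k$ exactly when $G_n\ge0$, where
$$G_n=n\{(1-\eta)\operatorname{tr}S_n-V_n(k)\}=\sum_{i\le n}\big(\|\Pi_kX_i\|^2-\eta\|X_i\|^2\big)+Q_n.$$

We use the Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1). A random walk with centered, unit-variance increments can be written as $W_{\varsigma_n}$, where $\varsigma_n$ has i.i.d. increments of mean one. Their $r$th moments are at most $C_r$ times the $2r$th moment of a walk increment. By (G1) and (G3), these moments are uniformly bounded here, and
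$$G_n=\sigma(W_{\varsigma_n}+\mu n)+Q_n.$$

Outside a negligible event, $|\varsigma_n-n|\le n^{3/5}$ for $m\le n\le n_{\max}$. Also $|W_t-W_s|\le(1+|t-s|)^{1/2}\log\nu$ for all $s,t\le3n_{\max}$. For $n$ and $t$ as in the statement, these bounds and $Q_n\le n^{1/4}$ give
$$\Big|\frac{G_n}{\sigma n}-\mu-\frac{W_t}t\Big|\le\frac{Cm^{-3/16}\log\nu}{\sqrt t}\le\frac\Delta{\sqrt t}.$$
Both implications follow. ∎

**Lemma 4.** *Let $P$ be borderline with $\mu<0$, and let $D$ be as in (A.10). Then:*

1. $\int_x^yf'(t)q(t)\,dt+q(y)d(y)\le(1-C^{-1})D$.
2. *$t\,u(t)q(t)\le CD$ for $x\le t\le y$, and $t\,u(t)q(t)\le C(x+D)$ for $0<t\le y$.*
3. *$\int_{[16x,\,y]}u(t)e^{-\mu^2t/4}\,dt\le CD$, where an empty integral is zero.*

*Proof.* Let $t_*$ attain the minimum in (A.10). By (A.8), the function $f+qd=f_k-(1-q)d$ increases beyond $y$. Hence $t_*\le y$. Evaluating at $y$ shows $D\le2y$.

*Part 1.* Use $q\le1/2$ before $t_*$ and $q\le q(t_*)$ after it. The left side is then smaller than $D$ by at least
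$$\tfrac12\{f(t_*)-f(x)\}+q(t_*)\{f_k(t_*)-2y\}.$$
If $t_*\le(x+y)/2$, then $f_k(t_*)-2y\ge d(t_*)/C$ by (A.1), so this is at least $D/C$. Otherwise the first term alone is at least $\nu/C\ge D/C'$.

*Part 2.* From $q(t_*)d(t_*)\le2y$ we get $q(t_*)\le Ct_*/\nu$. Since $\Phi(-z)\ge e^{-z^2}/C$, it follows that $u(t_*)\le C(1+\mu^2t_*)$. Write $z=|\mu|\sqrt t$. For $t\le t_*$,
$$t\,u(t)\le t\,u(t_*)+t\log_2(t_*/t)\le Ct_*(1+z^2). \tag{B.1}$$

Let $x\le t\le y$. If $\mu^2t_*\le z^2+1$, then $q(t_*)\ge q(t)/C$, and so
$$D\ge q(t_*)d(t_*)\ge q(t)\nu/C\ge t\,u(t)q(t)/C'.$$
If $\mu^2t_*>z^2+1$, then $t<t_*$, and (A.1) gives
$$D\ge(t_*-t)^2/t_*\ge t_*(1+z^2)^{-2}.$$
By (B.1), $t\,u(t)q(t)\le CD(1+z^2)^3\Phi(-z)\le CD$.

For $t<x$, (B.1) gives $t\,u(t)q(t)\le Ct_*$. Finally, $t_*\le f(t_*)\le2x+D$.

*Part 3.* Assume $16x\le y$ and put $w=\max\{16x,\min(\mu^{-2},y)\}$. Part 2 at $t=w/16$ gives
$$w\,u(w)e^{-\mu^2w/4}\le CD.$$
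If $w>16x$, then $\mu^2w\le1$, and the integral up to $w$ is at most $\int_0^wu\le Cw\,u(w)\le CD$. If $w<y$, then $\mu^{-2}\le w$, and the integral beyond $w$ is at most $4\mu^{-2}u(w)e^{-\mu^2w/4}\le CD$. ∎

**Lemma 5.** *Let $t_1>0$ and $t_{i+1}/t_i\ge2^{i+3}$ for all $i$. If $\mu\le0$ and $j\Delta\le1$, then*
$$\mathbb P\big(W_{t_i}+\mu t_i\ge-\Delta\sqrt{t_i}\text{ for all }i\le j\big)\le C2^{-j}e^{-\mu^2t_j/4}.$$

*Proof.* First take $\mu=0$. Put $\zeta_i=W_{t_i}/\sqrt{t_i}$ and $\alpha_i=\sqrt{t_i/t_{i+1}}\le2^{-(i+3)/2}$. Given the past, $\zeta_{i+1}$ is normal with mean $\alpha_i\zeta_i$ and variance $1-\alpha_i^2$.

Let $\pi_i$ be the probability that $\zeta_1,\dots,\zeta_i\ge-\Delta$, and let $e_i$ be the expectation of $|\zeta_i|$ restricted to that event. Then
$$\tfrac12\pi_i\le\pi_{i+1}\le\tfrac12(\pi_i+\alpha_ie_i+\Delta\pi_i),\qquad e_{i+1}\le\alpha_ie_i+\pi_i.$$
Since $e_1\le2\pi_1$ and $\alpha_i\le1/4$, induction gives $e_i\le4\pi_i$. Therefore
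$$\pi_j\le2^{1-j}\prod_{i<j}(1+4\alpha_i+\Delta)\le C2^{-j}.$$

For $\mu<0$, put $z=|\mu|\sqrt{t_j}$. On the same event, the Cameron–Martin density $e^{\mu W_{t_j}-\mu^2t_j/2}$ is at most $e^{\Delta z-z^2/2}\le e^{\Delta^2-z^2/4}$. ∎

**Lemma 6.** *For the law $P_0$ and the walk $Z$ of Section A.2, let $\pi_*=\inf_{n\ge1}\mathbb P_0(Z_n\ge0)$. Then $\pi_*\ge C^{-1}$, and $\pi_*^{-j}\le C2^j$ for $j\le\sqrt\Lambda$.*

*Proof.* For a centered variable, Hölder's inequality gives $\mathbb P(Z\ge0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$. This proves the first claim.

With independent $\chi^2_n$ variables $\chi_1,\chi_2,\chi_3$ and $w=a/(1-\eta)$,
$$Z_n=\eta(1-\eta)\{\chi_1-\chi_2+w(\chi_2-\chi_3)\}.$$
For $v\le1$, a $\chi_n^2$ variable puts mass at most $C\sqrt v$ on any interval of length $v\sqrt n$. For $n=1$ this holds because the density decreases, and for $n\ge2$ because the density is at most $C/\sqrt n$.

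The symmetry of $\chi_1-\chi_2$ and Chebyshev's inequality now give
$$\mathbb P_0(Z_n\ge0)\ge\tfrac12-C\sqrt v-4w^2/v^2.$$
Taking $v=w^{2/3}$ shows $\pi_*\ge\frac12-Ca^{1/3}$. Combined with the first claim, this gives $(2\pi_*)^{-1}\le e^{Ca^{1/3}}$. The second claim follows because $ja^{1/3}\le\sqrt\Lambda\,2^{-\Lambda/3}\le C$. ∎
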